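# Short Proofs of Stability and Instability for Strategic Publishers with Initial Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Madmon, Pipano, Reinman and Tennenholtz proved that linear ranking stabilizes competition among strategic publishers: the induced game has an exact potential, and every $\varepsilon$-better response dynamics converges. They also proved that no non-uniform proportional ranking function induces a potential game, and that no nonlinear differentiable function of relative relevance is a valid ranking function. We give short, self-contained proofs of all these results. Stability follows from one decomposition of the utility, which also bounds the number of moves. The result on proportional ranking follows from making two moves in both orders, and linearity follows from one scaling identity. The last two arguments need less smoothness than the originals. The same two moves also confirm the authors' conjecture that softmax ranking admits cycles at every inverse temperature.

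## 1 Introduction

Publishers who depend on a search engine for their audience have reason to rewrite their documents in response to its rankings. Each revision changes the competitors' exposure and may prompt further revisions. Whether this process ends depends on the ranking function.

Madmon et al. [10] study this question for publishers who pay a cost for departing from an initial document. Their main result is that the **linear ranking function** is stable. It induces a potential game, a pure equilibrium exists, and all $\varepsilon$-better response dynamics converge [10, Theorem 3 and Corollary 1]. Under strict convexity, the equilibrium is unique and consists of strictly dominant strategies [10, Theorem 4]. Two impossibility theorems complete the case for linear ranking. Non-uniform **proportional ranking functions**, softmax among them, do not induce potential games [10, Theorem 2]. Nonlinear transformations of relative relevance do not give probability distributions [10, Theorem 5].

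We reprove all four theorems and the corollary, using no result from [10] or from the theory of potential games.

For the stability result (our Theorem 2), we note that each publisher minimizes a loss that depends on her own document alone. This one fact gives the potential, convergence, existence and uniqueness. It replaces a two-sided verification of the potential identity, an appeal to a general convergence theorem, and a separate dominance argument. The saving here is one of organization: the published proof is already elementary, and the decomposition itself appears, for slope $1/n$, in the proof of [10, Theorem 4].

For the impossibility theorems, the arguments are different from those of [10].

- The published proof for proportional ranking uses the cross-derivative criterion for potentials, a lemma computing mixed second derivatives, and an analysis of the zeros of a derivative. Ours compares two fractions (Theorem 1). It needs only continuity and decides the question for each individual game.
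- The published proof of linearity differentiates the simplex constraint for three publishers, applies an auxiliary lemma, and treats two families of profiles in turn. Ours evaluates the constraint on one family and iterates (Theorem 3). It covers every $n\ge3$ and needs differentiability at a single point.

The first of these arguments also replaces the numerical cycle in [10, Observation 2] with a construction that works for every inverse temperature (Observation 1).

**Paper organization.** §2 discusses earlier work, §3 fixes the game-theoretic terms, and §4 recalls the model. §5 contains the results and their proofs, and §6 concludes.

## 2 Related Work

Better response dynamics in retrieval games were studied by Ben-Porat et al. [1] in a model with finitely many topics. For a class of proportional rules, they construct cycles by choosing qualities through the intermediate value theorem and then tuning the demand. Our Observation 1 follows a similar plan, with the initial documents as the tuned parameters. Madmon et al. [9] study proportional ranking under no-regret dynamics.

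Closest to [10] is the extension to generative search by Dekel et al. [3]. They obtain a potential for linear attribution when all documents are used in generation, and derive convergence and existence from general theorems. They also show that softmax attribution does not induce a potential game, and give cycles for sufficiently large inverse temperatures.

Our tools are classical. Testing for a potential on a rectangle of profiles is due to Monderer and Shapley [11, Theorem 2.8]. Discarding the payoff terms that a player cannot affect is the familiar decomposition of a potential game into a coordination game and a dummy game [6]. For two-player zero-sum games, having a potential is equivalent to additive separability [2]. Proportional ranking is a lottery contest in the weights, and such contests are known to lack an exact potential [4] and, with heterogeneous players, an ordinal one [5]; see [7] for an overview. Our contribution to Theorem 1 is a choice of rectangle that makes the test immediate for all $n$ and all continuous weights.

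The iteration in Theorem 3 is the standard uniqueness argument for Schröder's functional equation, going back to Koenigs [8]. The profiles to which we apply it appear, for $n=3$, in the last step of the proof of [10, Theorem 5].

## 3 Preliminaries

Consider a game with players $N=\{1,\dots,n\}$, action sets $X_i$, profile set $X=\prod_i X_i$ and utilities $u_i:X\to\mathbb R$. A **move** changes the action of one player. Its **gain** is the resulting change in that player's utility.

**Definition 1.** Let $\varepsilon\ge0$. A profile is an **$\varepsilon$-pure Nash equilibrium** ($\varepsilon$-PNE) if no move from it gains more than $\varepsilon$. A $0$-PNE is called a PNE. An **$\varepsilon$-better response dynamics** starts at any profile and makes moves that gain more than $\varepsilon$ for as long as one is available. It **converges** if it reaches an $\varepsilon$-PNE.

**Definition 2** ([11]). A function $\phi:X\to\mathbb R$ is an (exact) **potential** if every move changes $\phi$ by exactly its gain. A game that has one is a **potential game**.

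An action is **strictly dominant** if it gives its player strictly more utility than each of her other actions, whatever the others do.

## 4 The Model

We use the model of [10].

**Definition 3.** A **publishers' game** has $n\ge2$ publishers, each choosing a document $x_i\in[0,1]^k$. It is specified by:

- an information need $x^*\in[0,1]^k$ and initial documents $x_0^1,\dots,x_0^n\in[0,1]^k$;
- a cost factor $\lambda>0$;
- a continuous symmetric function $d:[0,1]^k\times[0,1]^k\to[0,1]$ that vanishes exactly on the diagonal;
- a ranking function $r$, which maps each profile to a probability distribution on $N$.

With $d^*(y)=d(y,x^*)$ and $d_i^0(y)=d(y,x_0^i)$, the utilities are
$$u_i(x)=r_i(x)-\lambda d_i^0(x_i).$$

We call $r_i(x)$ the **exposure** of publisher $i$. A ranking function **induces a potential game** if every publishers' game that uses it has a potential.

The **unit instance** refers to the choice $k=1$, $x^*=0$, $d(y,z)=(y-z)^2$. In it, $d^*$ takes every value in $[0,1]$.

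## 5 Ranking Functions and Learning Dynamics

### 5.1 The Proportional and Softmax Ranking Functions

**Definition 4.** Let $g:[0,1]\to(0,\infty)$ be continuous, and give document $y$ the **weight** $w(y)=g(d^*(y))$. The associated **proportional** ranking function is
$$r_i(x)=\frac{w(x_i)}{\sum_{j} w(x_j)}.$$
The case $g(t)=e^{-\beta t}$ is **softmax** with inverse temperature $\beta>0$.

The definition in [10] requires $g$ to be continuously differentiable, so the following theorem contains [10, Theorem 2]. The idea is to raise one weight and lower another by the same amount, which returns the denominator to its starting value.

**Theorem 1.** *A publishers' game with proportional ranking is a potential game if and only if $w$ is constant. In particular, the only proportional ranking function that induces a potential game is $r_i\equiv1/n$.*

*Proof.* If $w$ is constant, then $-\lambda\sum_i d_i^0(x_i)$ is a potential.

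Otherwise the range of $w$ is a nondegenerate interval, so there are documents $y,y_1,y_2$ with weights $m,\ m+h,\ m-h$ for some $0<h<m$. Put $S=nm$. Start with all publishers at $y$, and let publisher 1 move to $y_1$ and publisher 2 to $y_2$. If publisher 1 goes first, the movers' changes in exposure add up to
$$\Big(\frac{m+h}{S+h}-\frac mS\Big)+\Big(\frac{m-h}{S}-\frac{m}{S+h}\Big)=-\frac{h^2}{S(S+h)}.\tag{1}$$
If publisher 2 goes first, the same computation with $-h$ in place of $h$ gives
$$-\frac{h^2}{S(S-h)}.\tag{2}$$
The costs are the same in both orders, so the total gains differ. A potential would make them equal, since both routes have the same endpoints.

For the last assertion, note that in the unit instance $w$ is constant only if $g$ is. ∎

Under softmax, $w$ is never constant, because $d^*$ vanishes only at $x^*$. Hence no softmax game at all has a potential.

Madmon et al. exhibit a better response cycle for $\beta=5$ and conjecture that one exists for every $\beta>0$. The two routes above supply it.

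**Observation 1.** *Let $n=2$, and fix $k,d,x^*$ and a proportional ranking function with nonconstant $w$, such as softmax with any $\beta>0$. For all sufficiently large $\lambda$, there are initial documents and an $\varepsilon>0$ for which some $\varepsilon$-better response dynamics does not converge.*

*Proof.* Follow the first route forward and the second backward:
$$(y,y)\to(y_1,y)\to(y_1,y_2)\to(y,y_2)\to(y,y).$$
Let $e_1,\dots,e_4$ be the movers' changes in exposure. Their sum is (1) minus (2), which is positive; call it $4\delta$. Since $r_1+r_2=1$, the successive changes in $r_1$ are $e_1,-e_2,e_3,-e_4$, and these sum to zero. Therefore
$$e_1+e_3=e_2+e_4=2\delta.$$

For $i=1,2$, the continuous function $z\mapsto d(y_i,z)-d(y,z)$ is negative at $y_i$ and positive at $y$. For all large $\lambda$, the intermediate value theorem therefore gives a document $x_0^i$ with
$$\lambda\big(d(y_i,x_0^i)-d(y,x_0^i)\big)=e_i-\delta.$$
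Publisher $i$ then gains $e_i-(e_i-\delta)=\delta$ by moving to $y_i$, and gains $e_{i+2}+(e_i-\delta)=\delta$ by returning. For any $0<\varepsilon<\delta$, the cycle can be repeated forever. ∎

### 5.2 The Linear Ranking Functions

**Definition 5.** The **linear relative relevance** of publisher $i$ is
$$\nu_i(x)=\frac1{n-1}\sum_{j\ne i}d^*(x_j)-d^*(x_i).$$
The **linear** ranking function with slope $a\in(0,1/n]$ is $\hat r_i^a(x)=\frac1n+a\,\nu_i(x)$.

This is a probability distribution because $\sum_i\nu_i=0$ and $|\nu_i|\le1$. The three parts of the next theorem contain, in order, Theorem 3, Corollary 1 and Theorem 4 of [10].

**Theorem 2 (main theorem).** *Every publishers' game with $r=\hat r^a$ has the following properties.*

1. *It has the potential*
$$\hat\phi(x)=-\sum_{i=1}^n\Big(a\,d^*(x_i)+\frac1n+\lambda d_i^0(x_i)\Big).$$
2. *It has a PNE. For every $\varepsilon>0$, every $\varepsilon$-better response dynamics converges within $(1+n\lambda)/\varepsilon$ moves, and within $1/\varepsilon$ moves if it starts at the initial documents.*
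3. *If $d$ is strictly convex in its first argument, the PNE is unique and its actions are strictly dominant.*

*Proof.* Define the loss $c_i=a\,d^*+\lambda d_i^0$. Then
$$u_i(x)=\Big(\frac1n+\frac a{n-1}\sum_{j\ne i}d^*(x_j)\Big)-c_i(x_i),$$
and the bracket does not involve $x_i$. So the gain of a move is the drop in the mover's loss. No other loss changes, so the gain is also the drop in $C(x)=\sum_j c_j(x_j)$. Since $\hat\phi=-1-C$, this proves (1).

We have $0\le C\le 1+n\lambda$ everywhere, and $C\le na\le1$ at the initial documents. Each move of the dynamics lowers $C$ by more than $\varepsilon$, which gives both bounds in (2).

Finally, the best responses of publisher $i$ are the minimizers of $c_i$, whatever the others do. A minimizer exists by compactness, so a PNE exists. Under the hypothesis of (3), $c_i$ is strictly convex, so its minimizer is unique and hence strictly dominant. ∎

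It remains to show that the dependence on $\nu_i$ must be linear. The identity $\sum_i r_i=1$ forces this, because it makes the difference quotient at $0$ invariant under a contraction.

**Theorem 3.** *Let $n\ge3$, and let $g:[-1,1]\to\mathbb R$ be differentiable at $0$. Suppose that $r_i=g(\nu_i)$ is a ranking function in some game where $d^*$ takes every value in $[0,1]$, such as the unit instance. Then $g(t)=\frac1n+g'(0)\,t$ for all $t\in[-1,1]$.*

*Proof.* Put $f=g-\frac1n$ and $q=-\frac1{n-1}$. Given $t\in[-1,1]$, place publisher 1 at distance $\frac{1-t}2$ from $x^*$ and all others at distance $\frac{1+t}2$. Then $\nu=(t,qt,\dots,qt)$, so $\sum_i r_i=1$ reads
$$f(qt)=q\,f(t).$$
Taking $t=0$ gives $f(0)=0$. For $t\ne0$, iterating and using $|q|<1$ gives
$$\frac{f(t)}t=\frac{f(q^jt)}{q^jt}\;\longrightarrow\;f'(0)\qquad(j\to\infty).\qquad∎$$

**Remark 1.** Theorem 5 of [10] is stated for differentiable $g$ without mention of $n$, and its proof uses validity in the unit instance with $n=3$. Theorem 3 therefore contains it. The restriction $n\ge3$ is necessary: for $n=2$ we have $\nu_2=-\nu_1$, so $g(t)=(1+t^3)/2$ gives a valid ranking function.

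## 6 Discussion

The proofs locate the difference between the two families. Under linear ranking, the competitors affect a publisher's utility but not the gain from any of her moves. Under proportional ranking, the shared denominator makes the total gain from two moves depend on their order. With two publishers, suitable costs turn this discrepancy into a cycle.

**Limitations and future work.** We have not revisited the experiments, the welfare analysis or the results on the probability ranking principle in [10]. Observation 1 concerns two publishers and a cost factor that is large in terms of the other parameters. As in [10, Observation 2], its cycle is not claimed to start at the initial documents. Determining the pairs $(\beta,\lambda)$ for which softmax admits cycles would help explain the convergence seen in the simulations of [10].
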